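\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cL}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\begin{document}
\begin{center}\LARGE Functional Bregman Divergence and\\ Restricted Bayesian Estimation of Distributions\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\section*{Abstract}
\emph{The mean of a random density minimizes every expected Bregman divergence, provided that the mean is an allowed estimate. We find all convex classes of densities in which one estimate minimizes every expected pointwise Bregman divergence without this proviso. Apart from single densities and segments of two-step densities, they are the classes that are monotone with respect to a $\sigma$-lattice. Three divergences already force this structure: squared error, relative entropy, and any further power divergence. The first two alone do not, because there are curved convex classes on which least squares and maximum likelihood always agree. The results are illustrated on the scaled uniform distribution.}

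\section{Overview}
Frigyik, Srivastava and Gupta \cite{FSG} proved that the mean of a random function minimizes its expected functional Bregman divergence, extending the vector result of \cite{BGW}. Tsuchida and Nielsen \cite{TN} give a Hilbert space version that needs neither a finite-dimensional manifold nor higher derivatives. In Bayesian terms, the estimate of a distribution does not depend on which Bregman divergence is used as the loss. Both theorems need the set of allowed estimates to contain the mean. It is noted in \cite{FSG} that otherwise the divergences may disagree, and the choice of a good restricted set is left open there.

One kind of restriction is known to be harmless. Isotonic regression is optimal for all pointwise Bregman divergences at once \cite{Brunk}, \cite[Theorem 1.10]{BBBB}; see \cite{JMZ,AZ} for recent extensions. In particular, least squares and maximum likelihood agree for decreasing densities. In the negative direction there are individual examples, such as convex densities \cite{GJW} and unimodal regression \cite{JMZ}. Characterizations are known for neighboring problems: for conditional expectation operators given a $\sigma$-lattice \cite{Dykstra}, and, by work of Kruglyak and Setterqvist, for sets of vectors with a common best approximation under all convex losses of the \emph{difference} (see \cite[Section 2]{KSS}).

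In this paper we remove the requirement that the mean be allowed, and determine exactly which convex classes of densities still have an estimate that is independent of the loss. The reference measure may be finite or infinite. Sufficiency of monotonicity is essentially the classical result just cited. Our contributions are the converse, the fact that three divergences imply all the others, and the fact that squared error and relative entropy do not.

Section 2 gives definitions and examples. Section 3 states the results, Section 4 applies them to Bayesian estimation, and Section 5 lists open questions. Appendix A collects tools from functional analysis, Appendix B records basic properties of the divergences, and Appendix C contains the proofs.

\section{Bregman Divergences and Restricted Classes}
Let $\nu$ be a nonzero $\sigma$-finite Borel measure on a Borel set $\Omega\subset\R^d$. If $\nu$ is finite we scale it to be a probability measure, which affects none of the results. Sets and functions are identified up to null sets, and the \emph{values} of a function are the points of its essential range. Put $H=L^2(\nu)$ and
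\[
\Delta=\Big\{f\in H: f\ge0,\ \int f\,d\nu=1\Big\}.
\]
A \emph{random density} is a random element $F$ of $\Delta$ with $E\norm F<\infty$. Its mean $E[F]$ lies in $\Delta$.

For a differentiable convex $s:(0,\infty)\to\R$, the \emph{pointwise Bregman divergence} is $B_s[f,g]=\int b_s(f,g)\,d\nu\in[0,\infty]$, where
\begin{equation}\label{mix}
b_s(x,y)=\int_{(0,\infty)}(x-t)(1_{x>t}-1_{y>t})\,ds'(t),\qquad x,y\ge0.
\end{equation}
For $x,y>0$ this equals $s(x)-s(y)-s'(y)(x-y)$. The mixture form is taken from \cite{EGJK}. The \emph{power divergences} have $s''(t)=t^{p-2}$. Up to a constant factor, $p=2,1,0$ give squared error, relative entropy and the Itakura--Saito divergence.

If $\phi:H\to\R$ is continuous, convex, and Fr\'echet differentiable at the points of $\Delta$, its \emph{functional Bregman divergence} is
\[
d_\phi[f,g]=\phi[f]-\phi[g]-\ip{\phi'(g)}{f-g}.
\]
We call $d_\phi$ \emph{comonotone} if, for each $g\in\Delta$, $\phi'(g)=\psi_g\circ g$ for some nondecreasing $\psi_g$. The functionals $\phi[g]=\norm g^q$, $q\ge1$, give examples that in general are not pointwise.

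\begin{definition}[Universal Class]
A set $\cC\subset\Delta$ is universal for a family of divergences if, for every random density $F$, a single $g^*\in\cC$ minimizes $E\,d[F,\cdot]$ over $\cC$ for every $d$ in the family.
\end{definition}
Neither $F$ nor its mean has to lie in $\cC$.

\subsection{Examples}
\subsubsection{Monotone Classes}
A \emph{$\sigma$-lattice} $\cL$ is a family of measurable sets that contains $\emptyset$ and $\Omega$ and is closed under countable unions and intersections. Suppose $\Omega$ is a countable union of members of $\cL$ of finite measure. Then we call
\[
\Delta(\cL)=\{g\in\Delta:\{g>t\}\in\cL\text{ for all }t>0\}
\]
a \emph{monotone class}. Examples are $\Delta$ itself, histograms on a fixed partition into sets of finite measure, coordinatewise decreasing densities on an orthant, and unimodal densities on $\R$ with a given mode.

\subsubsection{Two-Step Segments}
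Let $\nu$ be finite, and let $S$ and $S^c$ both have positive measure. A \emph{two-step segment} is a closed line segment of densities that are constant on $S$ and on $S^c$.

\section{Minimum Expected Bregman Divergence over a Class}
A class with one member is trivially universal. The main theorem treats all other convex classes.

\begin{theorem}[Common Minimizer of the Expected Bregman Divergences]\label{main}
Let $\cC\subset\Delta$ be convex, with at least two members. Fix a convex $s\in C^2(0,\infty)$ such that $ts''(t)$ is strictly convex or strictly concave, for example $s''(t)=t^{p-2}$ with $p\ne1,2$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\cC$ is universal for all pointwise Bregman divergences.
\item[(b)] $\cC$ contains a strictly positive density and is universal for the three divergences squared error, relative entropy and $B_s$.
\item[(c)] $\cC$ is a monotone class or a two-step segment.
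\end{enumerate}
In that case, for every random density $F$, there is a point $g^*\in\cC$ nearest to $E[F]$ in $H$, and
\begin{equation}\label{pyth}
E\,d[F,h]\ \ge\ E\,d[F,g^*]+d[g^*,h]\qquad(h\in\cC)
\end{equation}
for every pointwise and every comonotone functional Bregman divergence $d$.
\end{theorem}

For $\cC=\Delta$ we have $g^*=E[F]$, which is the conclusion of \cite{FSG}. The positive density in (b) excludes agreement that holds only because every estimate has infinite risk. The third divergence in (b) cannot be omitted.

\begin{proposition}[Squared Error and Relative Entropy Are Not Enough]\label{two}
Let $\nu$ be a probability measure, and partition $\Omega$ into $n\ge3$ cells $S_1,\dots,S_n$ of positive measure. Let $\cC$ consist of the densities $g$ that are constant on each cell and satisfy, for some $\mu>0$,
\[
g>\mu\text{ on }S_1,\qquad g<\mu\text{ off }S_1,\qquad \int\ln|g-\mu|\,d\nu\ge\ln\mu .
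\]
Then $\cC$ is compact and convex, contains a strictly positive density, and is universal for squared error and relative entropy. It is not universal for these two together with any third divergence $B_s$ as in Theorem \ref{main}.
\end{proposition}

Some condition on $\phi$, such as comonotonicity, is also needed.

\begin{proposition}[Arbitrary Functional Divergences]\label{all}
If $\dim H\ge3$, the only convex class with at least two members that is universal for all functional Bregman divergences is $\Delta$.
\end{proposition}

\section{Bayesian Estimation}
When $F$ follows a posterior distribution, Theorem \ref{main} says which convex restrictions can be imposed on the estimate without choosing a loss. There is a quick test: a monotone class contains the uniform density on every non-null level set $\{g>t\}$, $t>0$, of each of its members. Thus, for Lebesgue measure on $\R^d$, no convex class of two or more continuous densities satisfies (a).

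\subsection{Case Study: Bounds on the Scale of a Uniform Distribution}
Given $n$ samples with maximum $X$ from the uniform density on $(0,\theta]$, the posterior mean computed in \cite{FSG} is
\[
m(x)=\frac{nX^n}{(n+1)\max(x,X)^{n+1}},\qquad x>0.
\]
Fix $\theta_0>X$, and let $r=(X/\theta_0)^n/(n+1)$ be the mass of $m$ beyond $\theta_0$.

First allow mixtures of uniform densities with $\theta\ge\theta_0$. These form a monotone class. The nearest point to $m$ equals $(1-r)/\theta_0$ on $(0,\theta_0]$ and $m$ elsewhere. It is the Bayes estimate for every divergence in \eqref{pyth}.

Now allow instead the square-integrable mixtures with $\theta\le\theta_0$. The squared error estimate is $g=m+r/\theta_0$ on $(0,\theta_0]$. Let $h$ be uniform on $(0,X]$. For a power divergence with $1<p<2$, the derivative of the risk at $g$ in the direction $h-g$ is
\[
\frac r{\theta_0}\int_0^{\theta_0}g^{p-2}(h-g)\,dx<0,
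\]
because $g^{p-2}$ is smallest on $(0,X]$. So a lower bound on the scale leaves the estimate independent of the loss, and an upper bound does not.

\section{Further Discussion and Open Questions}
Convexity is a real hypothesis in Theorem \ref{main}. On a finite set with uniform measure, the permutations of one positive density satisfy (a), by the rearrangement inequality. We have not classified the nonconvex universal classes. It also remains open to find all convex classes on which squared error and relative entropy agree. Proposition \ref{two} shows that the answer includes classes with curved boundaries.

\section*{Appendix A: Relevant Results from Functional Analysis}
Throughout the appendices $\cC\subset\Delta$ is nonempty and convex, bars over sets denote closure in $H$, and $P$ is the nearest-point map onto $\overline\cC$. We omit $d\nu$ from integrals. If $\nu$ is finite then $\overline\Delta=\Delta$. If $\nu$ is infinite there are densities of arbitrarily small norm, so $\overline\Delta=\{f\in H:f\ge0,\int f\le1\}$. Let $\Pi$ be the orthogonal projection onto the closed span of $\Delta-\Delta$. This span is $1^\perp$ if $\nu$ is finite and $H$ otherwise.

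\medskip\noindent\textbf{Normal vectors.}
The map $P$ is $1$-Lipschitz. For $g\in\overline\cC$, we have $Pf=g$ if and only if $f-g$ lies in the convex cone
\[
N(g)=\{u\in H:\ip u{h-g}\le0\text{ for all }h\in\cC\}.
\]
If $\nu$ is finite, $N(g)$ contains all constants and $P(f+c)=Pf$.

\medskip\noindent\textbf{Symmetry of second derivatives.}
Let $p$ be a selection of subgradients of a finite convex function near $0\in\R^2$. If $p$ is differentiable at $0$, its Jacobian $J$ is symmetric. Indeed, the integral of $p$ around the square $[0,r]^2$ is zero, and also equals $r^2(J_{21}-J_{12})+o(r^2)$.

Now $Pf$ is a subgradient of $f\mapsto\sup_{h\in\cC}(\ip fh-\norm h^2/2)$. Also, a G\^ateaux derivative of a Lipschitz map is a Fr\'echet derivative along finite-dimensional subspaces. Hence any G\^ateaux derivative $D$ of $P$ at a point $f$ is self-adjoint and positive semidefinite. By the preceding paragraph, $D=\Pi D\Pi$ and $D(f-Pf)=0$.

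\medskip\noindent\textbf{Differentiability almost everywhere.}
We use Aronszajn's theorem \cite{Aronszajn}, \cite[Chapter 6]{BL}. A Lipschitz map of a separable Hilbert space to itself is G\^ateaux differentiable off a Borel set $Z$ with the following property. For any sequence of nonzero vectors $a_k$ with dense span, $Z$ is a union of Borel sets $Z_k$ such that $Z_k$ meets each line parallel to $a_k$ in a set of length zero. By Fubini's theorem, if $\sum\norm{a_k}<\infty$ and the $\xi_k$ are independent and uniform on $[0,1]$, then for each $f$ the point $f+\sum\xi_ka_k$ almost surely avoids $Z$.

\section*{Appendix B: Properties of the Divergences}
\noindent\textbf{1. Decomposition.}
For $t>0$ and nonnegative $f,g\in H$, the quantity $d_t[f,g]=\int(f-t)(1_{f>t}-1_{g>t})$ is finite and nonnegative, and $B_s=\int d_t\,ds'(t)$. Put $p(g)=1_{g>t}$ if $d=d_t$, and $p(g)=\phi'(g)$ if $d=d_\phi$. Expanding the definitions gives
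\begin{equation}\label{three}
d[f,h]=d[f,g]+d[g,h]-\ip{f-g}{p(h)-p(g)}.
\end{equation}
Taking $f=F$ and $g=m=E[F]$ gives the known decomposition (see \cite{TN})
\begin{equation}\label{dec}
E\,d[F,h]=E\,d[F,m]+d[m,h].
\end{equation}
By Tonelli's theorem it also holds, in $[0,\infty]$, for $d=B_s$.

\medskip\noindent\textbf{2. Reduction to the Mean.}
Consider a family that contains squared error. Then $\cC$ is universal for it if and only if, for each $m\in\Delta$, the point $Pm$ lies in $\cC$ and minimizes $d[m,\cdot]$ over $\cC$ for each $d$ in the family. For necessity take $F=m$, and for sufficiency use \eqref{dec}. In particular, such a class is relatively closed in $\Delta$.

\medskip\noindent\textbf{3. Level Sets.}
Call $\sigma$ a \emph{test generator} if $\sigma''=\chi$ is nonnegative, continuous and compactly supported in $(0,\infty)$, and $\sigma=0$ on $(-\infty,0]$. Then $B_\sigma$ extends continuously to $H\times H$, and $h\mapsto B_\sigma[m,h]$ has the continuous gradient $\chi(h)(h-m)$. Suppose that
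\begin{equation}\label{test}
B_\sigma[m,Pm]\le B_\sigma[m,h]\qquad(m\in\Delta,\ h\in\cC)
\end{equation}
for all test generators. By continuity this extends to the closures of $\Delta$ and $\cC$. Since $d_t$ is right-continuous in $t$, we obtain
\begin{equation}\label{level}
\int_{\{Pm>t\}}(m-t)\ \ge\ \int_{\{h>t\}}(m-t)\qquad(m\in\overline\Delta,\ h\in\overline\cC,\ t>0).
\end{equation}
Integrating against $ds'(t)$ then shows that $B_s[m,Pm]\le B_s[m,h]$ for every $s$.

\medskip\noindent\textbf{4. Localization of Normals.}
Suppose $\cC$ is universal for all pointwise divergences. Let $m\in\Delta$ and $g=Pm$. Then
\begin{equation}\label{local}
\chi(g)(m-g)\in N(g)\qquad\text{for every bounded Borel }\chi\ge0.
\end{equation}
For $\chi$ continuous on $[0,\infty)$, take $s''=\chi$ and differentiate $B_s[m,g+\theta(h-g)]$ at $\theta=0$. This shows that the image under $g$ of the finite signed measure $(m-g)(h-g)\,d\nu$ is nonpositive, which gives the general case.

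\section*{Appendix C: Proofs}
\subsection*{Proof of Theorem \ref{main}: (c) implies (a), (b) and \eqref{pyth}}
Let $m\in\Delta$. We show that there is a nearest point $g\in\cC$ and that $v=m-g$ satisfies
\begin{equation}\label{goal}
\ip v{p(h)-p(g)}\le0\qquad(h\in\cC)
\end{equation}
for $d=d_t$ and for comonotone $d_\phi$. Then \eqref{three}, integration in $t$, and \eqref{dec} give \eqref{pyth}.

For a monotone class the argument is the classical one. The set $K$ of nonnegative $h\in H$ with all $\{h>t\}\in\cL$ is a closed convex cone, since the condition on level sets is preserved by sums and by countable suprema and infima. Let $g$ be the nearest point to $m$ in $K$. Then $\ip vg=0$, and $\int_Sv\le0$ for all $S\in\cL$ of finite measure. As $\ip vg=\int_0^\infty(\int_{\{g>t\}}v)\,dt$, we get $\int_{\{g>t\}}v=0$ for almost every $t>0$, and by right-continuity for all $t>0$. Hence $\int g\le1$ and $v$ is integrable.

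Exhausting $\Omega$ by members of $\cL$ of finite measure now gives $\int_Sv\le0$ for all $S\in\cL$. With $S=\Omega$ this shows $\int g=1$, so $g\in\cC$. Thus $v$ integrates to zero over every set in the $\sigma$-algebra generated by $g$, and $\ip v{p(g)}=0$. Every set $\{p(h)>y\}$ belongs to $\cL$, so
\[
\ip v{p(h)}=\lim_{R\to\infty}\int_{-R}^R\Big(\int_{\{p(h)>y\}}v\Big)dy\le0 .
\]

For a two-step segment, $p(h)$ and $p(g)$ are constant on $S$ and on $S^c$. We may therefore replace $m$ by its averages on these sets. Then $m$ lies on the line through $\cC$, and for $h\ne g$ we have $v=-c(h-g)$ with $c\ge0$. Now \eqref{goal} follows from $\ip{h-g}{p(h)-p(g)}\ge0$.

Both kinds of class contain a strictly positive density. Take a countable mixture of uniform densities on sets of $\cL$ increasing to $\Omega$, or the midpoint of the segment. \qed

\subsection*{Proof of Theorem \ref{main}: (b) implies (a)}
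The idea is that each divergence imposes a symmetry on the derivative of $P$, and that three such symmetries imply all the others.

Let $h_0\in\cC$ be strictly positive, let $s_1(t)=t\ln t$ and $s_2=s$, and put
\[
M=\{f\in\Delta:B_{s_1}[f,h_0]+B_{s_2}[f,h_0]<\infty\}.
\]
This set is convex. It is dense in $\Delta$: given $f$, use $h_0$ off $\{1/n\le h_0\le n\}$, and on that set use the multiple of $\max(\min(f,n),h_0/n)$ that makes the total mass one.

In Steps 1 and 2, fix a strictly positive $f\in M$ at which $P$ has a G\^ateaux derivative $D_f$. Put $g=Pf$. Both $B_{s_i}[f,g]$ are finite, and so $g>0$. Let $m=(f+g)/2$. Since $P((y+Py)/2)=Py$ for all $y$, we have $Pm=g$. Substituting $y=f+2\tau(I+D_f)^{-1}e$ and using the Lipschitz property shows that $P$ has the G\^ateaux derivative
\[
D=2D_f(I+D_f)^{-1}
\]
at $m$. Conversely, $D_f=D(2I-D)^{-1}$. The sets $G_n=\{1/n\le g\le n,\ m\le n\}$ have finite measure and increase to $\Omega$. Let $V$ be the space of bounded functions supported in some $G_n$.

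\medskip\noindent\emph{Step 1. For $w=s_1''$ or $w=s_2''$, and $e_1,e_2\in V$ of integral zero,}
\begin{equation}\label{sym}
\ip{w(g)e_1}{De_2}=\ip{w(g)e_2}{De_1}.
\end{equation}
Write $b$, $B$ and $\psi$ for $b_{s_i}$, $B_{s_i}$ and $s_i'$, with $\psi(0)=\psi(0+)\ge-\infty$. For compact $J\subset(0,\infty)$ and $\epsilon>0$ there is a constant $K$ such that
\begin{equation}\label{est}
|\psi(y)-\psi(x)-w(x)(y-x)|\le\epsilon|y-x|+K\big(b(x,y)+|y-x|^2\big)
\end{equation}
for $x\in J$ and $y\ge0$. For $|y-x|\le\delta$, with $\delta$ small, this follows from continuity of $w$. For $|y-x|>\delta$ it follows from $|\psi(y)-\psi(x)|\le\delta\max_{|t-x|\le\delta}w(t)+b(x,y)/\delta$, a consequence of \eqref{mix}.

Put $R(h)=B[m,h]$. Apply \eqref{dec} to the random density equal to $f$ or $g$ with equal probability. This shows that $R(g)$ is finite and, since $g$ minimizes $B[f,\cdot]$, that
\begin{equation}\label{grow}
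R(h)-R(g)=\tfrac12\big(B[f,h]-B[f,g]+B[g,h]\big)\ge\tfrac12B[g,h]\qquad(h\in\cC).
\end{equation}

Let $G=G_n$ support $e_1$ and $e_2$. For small $\tau\in\R^2$ put $e_\tau=\tau_1e_1+\tau_2e_2$. As $m\ge g/2$, the function $m+e_\tau$ is a density that is bounded and bounded away from zero on $G$. If either $R(h)$ or $B[m+e_\tau,h]$ is finite, then $\psi(h)$ is integrable on $G$ by \eqref{est}, both quantities are finite, and
\[
B[m+e_\tau,h]=R(h)-\int_Ge_\tau\psi(h)+\int_G\big(s_i(m+e_\tau)-s_i(m)\big).
\]
So $g_\tau=P(m+e_\tau)$ attains the supremum in the convex function
\[
\tau\mapsto\sup\Big\{\int_Ge_\tau\psi(h)-R(h):h\in\cC,\ R(h)<\infty\Big\},
\]
and $(\int_Ge_j\psi(g_\tau))_{j=1,2}$ is a subgradient at $\tau$.

Let $\beta_\tau=B[g,g_\tau]$, which is finite by \eqref{grow}. Compare $g_\tau$ with $g$ in the supremum, and use \eqref{grow}, \eqref{est} and $\norm{g_\tau-g}=O(|\tau|)$. This gives
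\[
\tfrac12\beta_\tau\le\int_Ge_\tau\big(\psi(g_\tau)-\psi(g)\big)\le K'|\tau|(|\tau|+\beta_\tau),
\]
so $\beta_\tau=O(|\tau|^2)$. Since $\epsilon$ in \eqref{est} is arbitrary, it follows that
\[
\psi(g_\tau)=\psi(g)+w(g)De_\tau+o(|\tau|)\quad\text{in }L^1(G).
\]
The subgradient is therefore differentiable at $0$. Symmetry of its Jacobian is \eqref{sym}.

\medskip\noindent\emph{Step 2. $D_f$ commutes with $\Pi\chi(g)\Pi$ for every bounded continuous $\chi$.}
Here $\chi(g)$ acts by multiplication. Put $W_i=s_i''(g)$, and define antisymmetric forms on $V$ by
\[
A_i(a,b)=\ip{W_ia}{Db}-\ip{Da}{W_ib}.
\]
They vanish when $\int a=\int b=0$. Fix $a_0\in V$ of integral one, and put $\kappa_i=W_iDa_0-D(W_ia_0)$. Subtracting multiples of $a_0$ from $a$ and $b$ gives
\begin{equation}\label{kernel}
A_i(a,b)=\iint\big(\kappa_i(x)-\kappa_i(y)\big)a(x)b(y)\,d\nu(x)\,d\nu(y).
\end{equation}
Direct expansion shows that
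\[
A_1(W_2a,b)-A_1(a,W_2b)=A_2(W_1a,b)-A_2(a,W_1b).
\]
For the plane-valued maps $W=(W_1,W_2)$ and $\kappa=(\kappa_1,\kappa_2)$, this says that
\begin{equation}\label{par}
\det\big(\kappa(x)-\kappa(y),\,W(x)-W(y)\big)=0\quad\text{for almost every }(x,y).
\end{equation}

We claim that $\kappa_1+cW_1$ is constant for some $c\in\R$. If $g$ has at most two values, note that $A_1(a,b)=0$ when $a$ and $b$ are supported on the same set $\{g=t\}$. By \eqref{kernel}, $\kappa_1$ is constant on each such set, and the claim follows because $W_1=1/g$.

Otherwise, use Fubini's theorem to choose $x_1,x_2,x_3$ with distinct $g(x_j)$ such that \eqref{par} holds for all pairs among them, and for each $(x_j,y)$ with almost every $y$. The hypothesis on $ts''(t)$ says that no three points of the curve $(1/t,s''(t))$ are collinear, so the $W(x_j)$ form a nondegenerate triangle. Each $\kappa(x_j)-\kappa(x_k)$ is a multiple of $W(x_j)-W(x_k)$. Summing around the triangle shows that the three multiples are equal, say to $-c$. Thus $\kappa+cW$ takes one value $z$ at all three points. By \eqref{par}, $\kappa(y)+cW(y)-z$ has zero determinant with each $W(y)-W(x_j)$. These vectors span $\R^2$, so $\kappa+cW=z$, proving the claim.

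By \eqref{kernel}, the form $Q(a,b)=\ip a{Db}+c\int a\int b$ satisfies $Q(a/g,b)=Q(a,b/g)$ on $V$. Approximating by polynomials in $1/g$ on each $G_n$, we get
\begin{equation}\label{comm}
Q(\chi(g)a,b)=Q(a,\chi(g)b).
\end{equation}
If $\nu$ is finite, \eqref{comm} extends to $H$ by continuity. Restricted to $1^\perp$, it says that $D$ commutes with $\Pi\chi(g)\Pi$.

If $\nu$ is infinite, choose $\delta>0$, a function $\chi$ vanishing on $(0,\delta)$, and $a\in V$ with $\int\chi(g)a=1$. The set $\{g<\delta\}$ has infinite measure, so it supports functions $b\in V$ with $\int b=1$ and arbitrarily small norm. For these, \eqref{comm} reads $\ip{\chi(g)a}{Db}+c=0$. Hence $c=0$, and $D$ commutes with every $\chi(g)$. In both cases the conclusion passes to $D_f=D(2I-D)^{-1}$.

\medskip\noindent\emph{Step 3. Proof of \eqref{test}.}
Let $\sigma$ be a test generator and $\chi=\sigma''$. Let $f_0,f_1\in M$, $e=f_1-f_0$ and $f_\theta=f_0+\theta e$. Suppose first that $f_0,f_1$ are strictly positive and that $P$ is differentiable at $f_\theta$ for almost every $\theta\in[0,1]$. At such a point put $g=Pf_\theta$ and $T=\Pi\chi(g)\Pi$. Then
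\[
\frac d{d\theta}B_\sigma[f_1,Pf_\theta]
=-\ip{T(f_\theta-g)}{D_{f_\theta}e}-(1-\theta)\ip{Te}{D_{f_\theta}e}.
\]
The first term vanishes, because $T$ commutes with $D_{f_\theta}$ and $D_{f_\theta}(f_\theta-g)=0$. The second is nonpositive, because a product of commuting positive operators is positive. The function being differentiated is Lipschitz, so
\begin{equation}\label{ends}
B_\sigma[f_1,Pf_1]\le B_\sigma[f_1,Pf_0].
\end{equation}

To remove the supposition, let $(y_k)$ be dense in $M\setminus\{h_0\}$. Choose $c_k>0$ with $\sum c_k\le1/2$ and $\sum c_k(\norm{y_k}+B_{s_1}[y_k,h_0]+B_{s_2}[y_k,h_0])<\infty$. For $\xi_k\in[0,1]$, the points
\[
z=h_0+\sum\xi_kc_k(y_k-h_0)
\]
are uniformly bounded in norm and strictly positive, and they lie in $M$ by \eqref{dec}. The vectors $y_k-h_0$ span a dense subspace of $\Pi H$. If $\nu$ is finite, adjoin the direction $1$, along which $P$ is constant. Aronszajn's theorem and Fubini's theorem then give, for each $\epsilon\in(0,1)$, a point $z$ such that $P$ is differentiable at $(1-\epsilon)f_\theta+\epsilon z$ for almost every $\theta$.

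Apply \eqref{ends} to this segment and let $\epsilon\to0$. This proves \eqref{ends} on $M$, and by density on $\Delta$. Taking $f_0\in\cC$ gives \eqref{test}, and Properties 2 and 3 give (a). \qed

\subsection*{Proof of Theorem \ref{main}: (a) implies (c)}
Both \eqref{level} and \eqref{local} are available. Write $\Sigma_g$ for the $\sigma$-algebra generated by $g$. Call $m\in\Delta$ \emph{balanced} if $g=Pm$ satisfies $\int_A(m-g)=0$ for every $A\in\Sigma_g$. Step 1 treats the case in which all densities are balanced. Steps 2--4 show that otherwise $\cC$ is a two-step segment.

\medskip\noindent\emph{Step 1. If every density is balanced, then $\cC$ is a monotone class.}
Let $\cL_0$ consist of $\emptyset$ and the sets $S$ with $0<\nu(S)<\infty$ and $1_S/\nu(S)\in\cC$. Let $S=\{h>t\}$ be non-null, where $h\in\cC$ and $t>0$. Put $m=1_S/\nu(S)$ and $g=Pm$. Since $m>t$ on $S$ and $m<t$ elsewhere, \eqref{level} forces $\{g>t\}=S$. Balance gives $\int_Sg=1$ and $\norm g^2=\ip gm=1/\nu(S)=\norm m^2$. Hence $g=m$, and $S\in\cL_0$.

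For non-null $S,S'\in\cL_0$, convexity puts the normalization of $1_S+1_{S'}$ in $\cC$. Its level sets include $S\cup S'$ and $S\cap S'$, so these lie in $\cL_0$. As $\cC$ is relatively closed, $\cL_0$ is closed under countable intersections, and under countable unions of finite measure. For a strictly positive density $m$, balance gives $Pm>0$. So $\Omega$ is a countable union of members of $\cL_0$.

It follows that $\cL=\{S:S\cap S'\in\cL_0\text{ for all }S'\in\cL_0\}$ is a $\sigma$-lattice whose members of finite measure are exactly those of $\cL_0$. We have shown that $\cC\subset\Delta(\cL)$. Conversely, each $f\in\Delta(\cL)$ is the limit in $L^1$ and $L^2$ of $2^{-n}\sum_{j=1}^{n2^n}1_{f>j2^{-n}}$. The normalizations of these functions lie in $\cC$, so $f\in\cC$.

\medskip\noindent\emph{Step 2. If $\nu$ is infinite, every density is balanced.}
Let $\ell=P0$. Since $0\in\overline\Delta$, inequality \eqref{level} gives
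\begin{equation}\label{least}
\nu(\ell>t)\le\nu(h>t)\qquad(h\in\overline\cC,\ t>0).
\end{equation}
If $\int\ell=1$, then for each $h\in\cC$ equality holds for almost every $t$. So $\norm h=\norm\ell$ and $h=\ell$, although $\cC$ has two members. Hence $\alpha=1-\int\ell>0$.

Suppose $\ell\ne0$. We construct $m\in\overline\Delta$ with $\int Pm>1$, which is impossible. Choose $\delta>0$ with $c=\int(\ell-\delta)_+>0$, and put $\lambda=c/2$ and $\eta=\lambda\alpha/8$. For each $t>0$, as $h\in\cC$ tends to $\ell$ in $H$,
\[
\int\min(h,t)=1-\int(h-t)_+\ \longrightarrow\ 1-\int(\ell-t)_+\ge\alpha .
\]
We can therefore choose, in this order, $h\in\cC$, $a\in(0,\delta)$ and $h'\in\cC$ with
\[
\Big|\int\min(h,\delta)-(1-c)\Big|<\eta,\qquad\int\min(h,a)<\eta,\qquad\int\min(h',a/2)>\frac\alpha2 .
\]
Let $k=(1-\lambda)h+\lambda h'\in\cC$. Define $m=\min(h,\delta)$ on $\{h>a\}$ and $m=\min(k,a/2)$ elsewhere. Then $m\le\min(h,\delta)+\lambda h'$, so $\int m\le1$ and $m\in\overline\Delta$.

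The set $\{m>t\}$ equals $\{k>t\}$ for $0<t<a/2$, and equals $\{h>t\}$ for $a\le t<\delta$. For these $t$, \eqref{level} forces $\{Pm>t\}\supset\{m>t\}$. For $t\ge\delta$ apply \eqref{least} to $Pm$. Integrating over $t$,
\[
\int Pm\ge\int\min(k,a/2)+\int\min(h,\delta)-\int\min(h,a)+c\ \ge\ \frac{\lambda\alpha}2+1-2\eta>1 .
\]

Thus $\ell=0$ and $0\in\overline\cC$. Now let $m\in\Delta$ and $g=Pm$. Test \eqref{local} against the point $0$, with $\chi(g)=1_A/g$. This gives $\int_A(m-g)\ge0$ for each $A\in\Sigma_g$ on which $g$ is bounded away from zero. Also $m-g\ge0$ on $\{g=0\}$. Since $\int(m-g)=0$, the density $m$ is balanced.

\medskip
From now on $\nu$ is a probability measure, and $E_\nu[\,\cdot\mid g]$ is conditional expectation under $\nu$. For $g\in\cC$, call $u\in N(g)$ \emph{admissible} if $g+\epsilon u\in\Delta$ for some $\epsilon>0$. Then $P(g+\epsilon u)=g$, so \eqref{local} gives $1_Au\in N(g)$ for $A\in\Sigma_g$. We need the following consequence, for $A,A'\in\Sigma_g$:
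\begin{equation}\label{rule}
u\text{ admissible},\quad\int_Au<0,\quad A'\cap A=\emptyset\quad\Longrightarrow\quad1_{A'}\in N(g).
\end{equation}
Indeed, $1_Au-\int_Au$ is again admissible, and it is a positive constant on $A'$.

\medskip\noindent\emph{Step 3. If $m$ is unbalanced, then $g=Pm$ has exactly two values.}
Clearly $g$ is not constant. Suppose it has at least three values. The function $a=E_\nu[m-g\mid g]$ is negative on a non-null subset of $\{g>0\}$. Let $y_1>0$ be a value of $g$ on $\{a<0\}$, and let $y_2\ne y_1$ be another positive value of $g$. For small $\delta$, the sets
\[
A_1=\{a<0,\ |g-y_1|<\delta\},\quad A_2=\{|g-y_2|<\delta\},\quad A_3=(A_1\cup A_2)^c
\]
are disjoint and non-null, and $g$ is bounded away from zero on $A_1\cup A_2$.

By \eqref{rule} with $u=m-g$, the cone $N(g)$ contains the indicator of every set in $\Sigma_g$ disjoint from $A_1$. In particular $1_{A_3}-\nu(A_3)$ is admissible. Its integral over $A_2$ is negative, so $N(g)$ also contains the indicator of every set in $\Sigma_g$ disjoint from $A_2$. Adding, we get $1_A\in N(g)$ for every $A\in\Sigma_g$, and also $-1_A=1_{A^c}-1\in N(g)$. Therefore $E_\nu[h\mid g]=g$ for all $h\in\cC$. In particular $g$ is orthogonal to $\cC-\cC$, so $g=P0$.

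Now let $h\in\cC$, $0<\theta<1$ and $h_\theta=(1-\theta)g+\theta h$. The density $m_\theta=(1-\theta)+\theta h$ differs from $h_\theta$ by $(1-\theta)(1-g)$, which is orthogonal to $\cC-\cC$. So $Pm_\theta=h_\theta$. Moreover $m_\theta$ is unbalanced, since
\[
\ip{m_\theta-h_\theta}{h_\theta}=(1-\theta)(1-\norm g^2)\ne0 .
\]
For small $\theta$, $h_\theta$ has at least three values, because $h_\theta\to g$ in measure. The argument just given then yields $h_\theta=P0=g$. Hence $\cC=\{g\}$, a contradiction.

\medskip\noindent\emph{Step 4. If some $m$ is unbalanced, then $\cC$ is a two-step segment.}
By Step 3, $g=Pm$ takes distinct constant values on two sets $S$ and $S^c$. Name them so that $\int_S(m-g)<0$. Then $g>0$ on $S$, and $u=1_{S^c}-\nu(S^c)\in N(g)$ by \eqref{rule}. Any $h\in\cC$ can be written as
\[
h=g+h^\perp-\beta u,\qquad h^\perp=h-E_\nu[h\mid g],\quad\beta\ge0 .
\]
We must show that $h^\perp=0$.

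Fix $\eta>0$ and put $z=h^\perp+\eta u$. For small $\lambda>0$,
\[
m_\lambda=g+\lambda z=(1-\lambda)g+\lambda h+\lambda(\beta+\eta)u
\]
is a density. Write $g_\lambda=Pm_\lambda=g+\lambda k_\lambda$. The normal vector inequalities at $g_\lambda$ and at $g$ give $\norm{k_\lambda}^2\le\ip z{k_\lambda}$ and $\ip u{k_\lambda}\le0$. If $\chi$ is the affine function with $\chi(g)=u$, then
\[
\ip{m_\lambda-g_\lambda}{\chi(g_\lambda)}=\lambda\ip{z-k_\lambda}u+O(\lambda^2)\ge\lambda\eta\norm u^2+O(\lambda^2).
\]
So $m_\lambda$ is unbalanced for small $\lambda$, and $g_\lambda$ has two values.

As $\norm{g_\lambda-g}=O(\lambda)$, these values tend to those of $g$. They are taken on sets $S_\lambda$ and $S_\lambda^c$ with $\nu(S\triangle S_\lambda)=O(\lambda^2)$. Since $h^\perp$ is orthogonal to $1_S$ and $1_{S^c}$, there is a constant $K$ with
\[
|\ip{h^\perp}{k_\lambda}|\le\frac K\lambda\int_{S\triangle S_\lambda}|h^\perp|
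\le\frac K\lambda\,\nu(S\triangle S_\lambda)^{1/2}\,\norm{h^\perp1_{S\triangle S_\lambda}}\longrightarrow0 .
\]
Hence $\norm{k_\lambda}^2\le\ip{h^\perp}{k_\lambda}\to0$. Passing to the limit in $\ip{z-k_\lambda}{h-g_\lambda}\le0$ gives $\norm{h^\perp}^2\le\eta\beta\norm u^2$. As $\eta$ was arbitrary, $h^\perp=0$. Finally, $\cC$ is closed and convex, so it is a two-step segment. \qed

\subsection*{Proof of Proposition \ref{two}}
Regard $g$ as a vector of $n$ cell values. The conditions $\mu>0$, $g>\mu$ on $S_1$ and $g<\mu$ off $S_1$ define an open convex set of pairs $(g,\mu)$. On it the function
\[
\Gamma(g,\mu)=\exp\Big(\int\ln|g-\mu|\Big)-\mu
\]
is smooth and concave, because weighted geometric means are concave. The class $\cC$ is the projection of $\{\Gamma\ge0,\ g\in\Delta\}$, so it is convex.

At the vertex $g=1_{S_1}/\nu(S_1)$ we have $\Gamma>0$ for small $\mu$. So $\cC$ contains all cellwise constant densities near this vertex, and Slater's condition holds. To see that $\cC$ is closed, take a convergent sequence in $\cC$ and a limit point of the corresponding bounded sequence of $\mu$'s. If that limit is positive, the defining conditions persist. If it is zero, the limiting density is the vertex.

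The class has dimension $n-1\ge2$ and omits the constant density. It therefore fails condition (c) of Theorem \ref{main}, and hence fails (b).

It remains to show that $g=Pm$ minimizes relative entropy for each $m\in\Delta$. Replacing $m$ by its cell averages changes both risks by finite constants, so assume $m$ is constant on cells. Let $\mu$ correspond to $g$, and put $q=1/(\mu-g)$, so that $\mu q-1=gq$. The Karush--Kuhn--Tucker conditions for the least squares problem in $(g,\mu)$ are
\[
m-g=\rho\,gq+\gamma-\zeta,\qquad\rho\int gq=0,
\]
where $\rho\ge0$, $\gamma\in\R$, and $\zeta\ge0$ vanishes on $\{g>0\}$. Integration gives $\gamma=\int\zeta$. On $\{g=0\}$, the inequality $m\ge0$ gives $\zeta\le\gamma$. Thus $0\le\gamma\le\gamma\,\nu(g=0)$, and so $\gamma=0$ and $\zeta=0$.

We now have $m=g(1+\rho q)$ and $\rho\mu q=\rho+m-g$. Also $q>0$ on $\{g=0\}$. For $h\in\cC$ it follows that
\[
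\int_{\{g>0\}}m\ln\frac hg\le\int_{\{g>0\}}\frac{mh}g-1\le\rho\ip qh=\rho\ip q{h-g}=\frac1\mu\ip{m-g}{h-g}\le0 .
\]
Since $m=0$ on $\{g=0\}$, this is the required inequality. \qed

\subsection*{Proof of Proposition \ref{all}}
The class $\Delta$ is universal by \eqref{dec}. Suppose $\cC\ne\Delta$ is universal. Take $m\in\Delta\setminus\cC$, $g=Pm$ and $h\in\cC$. For $\phi[f]=\norm f^2+\ip af^2$, optimality of $g$ gives
\[
\ip{m-g}{h-g}+\ip a{m-g}\ip a{h-g}\le0\qquad(a\in H).
\]
This is impossible if $m-g$ and $h-g$ are linearly independent. So $\cC$ lies on a line through $m$. As $\cC$ has two members, the line does not depend on $m$, and it contains all of $\Delta$. But if $\dim H\ge3$ there are three densities with disjoint supports, and they are not collinear. \qed

\begin{thebibliography}{99}
\bibitem{FSG} B. A. Frigyik, S. Srivastava and M. R. Gupta, Functional Bregman divergence and Bayesian estimation of distributions, arXiv preprint, 2006; \emph{IEEE Trans. Inform. Theory} 54 (2008).
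\bibitem{BGW} A. Banerjee, X. Guo and H. Wang, On the optimality of conditional expectation as a Bregman predictor, \emph{IEEE Trans. Inform. Theory} 51 (2005), 2664--2669.
\bibitem{TN} R. Tsuchida and F. Nielsen, Generalising maximum mean discrepancy: kernelised functional Bregman divergences, arXiv:2604.24047.
\bibitem{Brunk} H. D. Brunk, Best fit to a random variable by a random variable measurable with respect to a $\sigma$-lattice, \emph{Pacific J. Math.} 11 (1961).
\bibitem{BBBB} R. E. Barlow, D. J. Bartholomew, J. M. Bremner and H. D. Brunk, \emph{Statistical Inference under Order Restrictions}, Wiley, 1972.
\bibitem{JMZ} A. I. Jordan, A. M\"uhlemann and J. F. Ziegel, Optimal solutions to the isotonic regression problem, arXiv:1904.04761.
\bibitem{AZ} S. Arnold and J. Ziegel, Isotonic conditional laws, arXiv:2307.09032.
\bibitem{GJW} P. Groeneboom, G. Jongbloed and J. A. Wellner, Estimation of a convex function: characterizations and asymptotic theory, \emph{Ann. Statist.} 29 (2001).
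\bibitem{Dykstra} R. L. Dykstra, A characterization of a conditional expectation with respect to a $\sigma$-lattice, \emph{Ann. Math. Statist.} 41 (1970).
\bibitem{KSS} C. Kirisits, E. Setterqvist and O. Scherzer, Invariant $\varphi$-minimal sets and total variation denoising on graphs, arXiv:1807.10514.
\bibitem{EGJK} W. Ehm, T. Gneiting, A. Jordan and F. Kr\"uger, Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings, \emph{J. R. Stat. Soc. B} 78 (2016).
\bibitem{Aronszajn} N. Aronszajn, Differentiability of Lipschitzian mappings between Banach spaces, \emph{Studia Math.} 57 (1976).
\bibitem{BL} Y. Benyamini and J. Lindenstrauss, \emph{Geometric Nonlinear Functional Analysis}, Vol. 1, Amer. Math. Soc., 2000.
\end{thebibliography}
\end{document}
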